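\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Coding for Computing with Quantum Side Information: A Converse for
Non-Orthogonal States and a Factor-Two Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H{\o}st-Madsen gave achievable rates for faithfully simulating a function of
two local measurements with one-way classical communication, and left the
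converse open. We prove a converse for separable states whose support is
spanned by product vectors on which the outcome is certain. This class includes
computing a function of classical data with quantum side information. If Bob's
states are pairwise non-orthogonal given his classical information, the optimal
communication rate is a single-letter quantum conditional graph entropy. For
classical data this is H{\o}st-Madsen's rate, and it needs no common
randomness. Without non-orthogonality, the formula exceeds the optimum by at
most $d-1$ bits, where $d$ is the dimension of Bob's quantum system. The excess
can be a power of $d$: we construct $N$-bit sources with $O_\epsilon(\log N)$
qubits of unentangled side information for which the formula gives at least
$(1-\epsilon)N$, while rate $N/2$ is achievable with zero error.
\end{abstract}

\section{Introduction}
A receiver in a network often wants only a function of the sender's data and
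its own. For two classical terminals the cost of this is known. If Alice holds
$U$, Bob holds $V$, and Bob wants $g(U,V)$, Orlitsky and Roche \cite{OR} showed
that the optimal rate is the conditional graph entropy, the minimum of
$I(W;U|V)$ over random independent sets $W\ni U$ of a graph on Alice's
alphabet.

For quantum sources, a measurement takes the place of the function. Winter
\cite{Winter04} found the cost of faithfully simulating a measurement at a
distant receiver. Quantum side information was added in \cite{WHBH}, building
on \cite{DW,LD}, and distributed measurements were treated in \cite{AHP}.
H{\o}st-Madsen \cite{HM} joined this line of work to \cite{OR}. In his problem
Alice and Bob share $\rho^{AB}$, and Bob must simulate a function of two local
measurement outcomes. He derived two achievable regions, and asked for a single
region containing both and for a converse. He also identified an obstacle: the
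classical converse goes through Wyner--Ziv coding, for which \cite{LD} gives
only a multi-letter expression when the side information is quantum.

The converses in \cite{WHBH,DW,LD} concern an outcome produced from Alice's
system alone, and do not cover this problem. In the converse of \cite{OR}, the
auxiliary variable at one position consists of the message and Bob's side
information at all other positions. Here that is a quantum system. It lets Bob
distinguish the two ends of any one edge of the graph, but the measurements for
different edges may be incompatible, so it need not determine an independent
set. Such incompatibility is known to save communication when Alice sends
qubits or shares entanglement with Bob \cite{BCW,Briet,MR,Zeiss}. We ask
whether it can do so when the message is classical and the state is separable.

The answer depends on orthogonality. We consider separable states and
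\emph{sharp} measurements (Definition~\ref{def:sharp}), which include all
functions of classical data with quantum side information.
\begin{itemize}
\item If Bob's states are pairwise non-orthogonal given his classical
information, a single-letter formula is optimal against all collective
encoders and decoders. For classical data we obtain the entire rate region, and
the communication rate of \cite{HM} cannot be improved.
\item With orthogonal states allowed, the formula can be beaten by at most
$d-1$ bits, where $d$ is the dimension of Bob's quantum system.
\item With orthogonal states it can be beaten by a factor arbitrarily close to
two, and by $d^{\Omega(1)}$ bits, already for classical data and a code of
length two.
\end{itemize}

The main tool is a lemma about non-orthogonal product states: after an
arbitrarily small improvement of the side information, every test can be
replaced by a classical bit that Bob can decode. Its constants do not depend on
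the block length. It plays a role similar to the blowing-up lemma \cite{AGK}
and reverse hypercontractivity \cite{BDR}. The proof uses analytic continuation
in the manner of the Reeh--Schlieder theorem \cite{RS}. The counterexample
combines the Frankl--R\"odl theorem \cite{FR}, used as in \cite{BCW}, with a
variant of the linear condenser of Li and Zhong \cite{LZ}, and with the index
coding idea of serving two demands by one sum \cite{Index}.

All alphabets and dimensions are finite, logarithms are binary, and $h$ is the
binary entropy. Standard facts on entropy and fidelity can be found in
\cite{WildeBook}. A \emph{test} is an operator $0\le E\le I$. Two states are
\emph{orthogonal} if their product is zero. The \emph{compression} of an
operator $O$ to a subspace with projector $P$ is $POP$, acting on that
subspace.

\section{Problem Statement}
Alice and Bob share $n$ copies of $\rho=\rho^{AB}$, which has the purification
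$\phi^{RAB}$. Given POVMs $\{\Lambda^A_u\}$ and $\{\Lambda^B_v\}$ and a function
$g$, the measurement to be simulated is
\begin{align*}
\Lambda_z=\sum_{u,v:\,g(u,v)=z}\Lambda^A_u\otimes\Lambda^B_v,\qquad
\Lambda_{z^n}=\Lambda_{z_1}\otimes\cdots\otimes\Lambda_{z_n}.
\end{align*}
A code consists of common randomness $M$, a POVM $\{\Gamma^{(m)}_j\}_j$ on $A^n$
whose outcome $J$ is sent to Bob, and a POVM $\{\Delta^{(j,m)}_{z^n}\}_{z^n}$ on
$B^n$. Bob's POVM may be collective, as it is in the sequential decoder of
\cite{HM}. With $\omega=\rho^{\otimes n}$, the code has error at most $\eta$ if
\begin{align}
\sum_{z^n}\bigl\|\sqrt\omega(\tilde\Lambda_{z^n}-\Lambda_{z^n})\sqrt\omega
\bigr\|_1\le\eta,\qquad
\tilde\Lambda_{z^n}=\sum_{j,m}p(m)\,\Gamma^{(m)}_j\otimes\Delta^{(j,m)}_{z^n}.
\label{eq:faithful}
\end{align}
A pair $(r,S)$ is achievable if there are codes with at most $2^{nr}$ messages,
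at most $2^{nS}$ values of $M$, and error tending to zero. The rate region is
the closure of the set of achievable pairs. We write $r^*$ for the infimum of
$r$ over this region.

The first region of \cite{HM}, which has the smaller communication rate,
requires
\begin{align}
r\ge I(W_A;RB)-I(W_A;B|W_B)-I(W_A;W_B) \label{eq:HM}
\end{align}
together with a bound on $r+S$. Here $W_A$ is a random independent set, in the
sense of \cite{OR}, that contains Alice's outcome $U$, and $W_B$ is a
coarsening of Bob's outcome $V$.

In the classical problem, the output is determined by the input. The following
is a quantum form of this property.

\begin{definition}\label{def:sharp}
The measurement is \emph{sharp} on $\rho$ if the support of $\rho$ is spanned by
finitely many unit product vectors $\ket{a_k}\ket{b_k}$, $k\in\mathcal K$, each
of which gives some outcome $z_k$ with probability one.
\end{definition}

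For instance, suppose that $\rho$ is separable, the local measurements are
projective, and every $\Lambda^A_u\otimes\Lambda^B_v$ maps the support of $\rho$
into itself. Applying these projectors to product vectors that span the support
shows that the measurement is sharp. They need not commute with $\rho$.

\begin{definition}\label{def:HG}
For a sharp measurement, let $G$ be the graph on $\mathcal K$ in which $k$ and
$k'$ are adjacent if $z_k\ne z_{k'}$ and $\langle b_k|b_{k'}\rangle\neq0$. A
POVM $\{\Theta_w\}$ on $A$, indexed by the independent sets $w$ of $G$, is
\emph{admissible} if $\Theta_w\ket{a_k}=0$ whenever $k\notin w$. We put
\begin{align*}
H_G=\min_{\Theta\text{ admissible}}I(W;R|B),
\end{align*}
evaluated on $\sum_w\proj w\otimes\Tr_A\{\Theta_w\phi^{RAB}\}$.
\end{definition}

This is the best rate obtainable by compressing a single-copy measurement.
Indeed, a single-copy protocol reproduces $\{\Lambda_z\}$ on the support of
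$\rho$ if and only if it outputs $z_k$ with certainty on each
$\ket{a_k}\ket{b_k}$. Bob can complete a POVM $\{\Theta_j\}$ of Alice to such a
protocol if and only if each set $\{k:\Theta_j\ket{a_k}\ne0\}$ is independent.
Merging outcomes with the same set does not increase the information. So $H_G$
is the minimum over all POVMs that Bob can complete, and it does not depend on
the choice of spanning vectors. Both $\{\Lambda^A_u\}$ and the POVM of $W_A$ can
be completed by measuring $V$. By data processing, the right side of
(\ref{eq:HM}) is therefore at least $H_G$.

\begin{example}\label{ex:cq}
A \emph{classical-quantum source} has $B=VQ$ and
\begin{align*}
\rho=\sum_{u,v}p(u,v)\,\proj u^A\otimes\proj v^V\otimes\sigma_{uv}^Q,
\end{align*}
and the local measurements read $u$ and $v$. This measurement is sharp. We may
take the graph to be on Alice's alphabet, with $u$ and $u'$ adjacent if for
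some $v$
\begin{align}
p(u,v)p(u',v)>0,\qquad g(u,v)\ne g(u',v),\qquad\sigma_{uv}\sigma_{u'v}\ne0.
\label{eq:cqgraph}
\end{align}
Since $U$ can be read from $R$, we have $I(W;R|B)\ge I(W;U|B)$, with equality
for diagonal POVMs. Hence
\begin{align}
H_G=\min_{p(w|u)}I(W;U|VQ), \label{eq:cqHG}
\end{align}
where $w$ ranges over the independent sets containing $u$.
\end{example}

Our first result is the converse.

\begin{thm}\label{thm:converse}
Let $\rho=\sum_tp(t)\,\alpha_t^A\otimes\beta_t^B$ be separable, and let the
measurement be sharp on $\rho$. Let $Y$ be a finite random variable generated
from $T$ such that $\beta_t\beta_{t'}\neq0$ whenever $p(t,y)p(t',y)>0$. Then
\begin{align}
H_G-I(T;Y|B)\le r^*\le H_G. \label{eq:main}
\end{align}
In particular, suppose that $\mathcal H_B$ is an orthogonal direct sum and that
each $\beta_t$ is supported in one summand.
\begin{enumerate}
\item[(a)] If no two $\beta_t$ in the same summand are orthogonal, then
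$r^*=H_G$.
\item[(b)] If every summand has dimension at most $d$, then
$r^*\ge H_G-(d-1)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:cq}
Consider a classical-quantum source with $\sigma_{uv}\sigma_{u'v}\ne0$ whenever
$p(u,v)p(u',v)>0$. Its rate region is $\{(r,S):r\ge H_G,\ S\ge0\}$, with $H_G$
given by (\ref{eq:cqHG}).
\end{cor}

Under this hypothesis (\ref{eq:cqgraph}) is the graph of \cite{OR}, and
(\ref{eq:cqHG}) is the minimum of (\ref{eq:HM}) with $W_B=V$. So the
communication rate of \cite{HM} is optimal, and its constraints on $r+S$ can be
removed. The hypothesis places no restriction on $p(u,v)$ or $g$. It holds for
almost every choice of pure states, and for every choice of states after any
positive amount of depolarizing noise on $Q$. Our second result shows that it
cannot be omitted.

\begin{thm}\label{thm:gap}
For every $\epsilon>0$ there is a constant $c$ such that, for infinitely many
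$N$, there is a classical-quantum source with the following properties. The
variable $U$ is uniform on $N$ bits, $g$ is binary, and the $\sigma_{uv}$ are
pure states of dimension $d\le N^c$. Moreover,
\begin{align*}
H_G\ge(1-\epsilon)N,\qquad r^*\le N/2,
\end{align*}
and rate $N/2$ is attained by a zero-error code of length two without common
randomness.
\end{thm}

With $\epsilon=1/4$ the gap is at least $d^{1/c}/4$. Thus
Theorem~\ref{thm:converse}(b) is tight up to the power of $d$.

\section{Proof of Theorem \ref{thm:converse}}
The upper bound follows from measurement compression with quantum side
information \cite{WHBH}. That theorem states that, for a POVM on $A$ with
outcome $W$, any rate above $I(W;R|B)$ and a large enough finite rate of common
randomness let Bob produce $W^n$, with the state of $R^nB^nW^n$ at vanishing
trace distance from the ideal one. We apply it to an optimal admissible POVM,
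and Bob completes the measurement in each position. The resulting trace norm
error on $R^nZ^n$ equals the sum in (\ref{eq:faithful}) \cite[Lemma 4]{WHBH}.

For the lower bound we establish, in this order, that
\begin{itemize}
\item no product state has weight at both extremes of a test;
\item every test can be replaced by a decodable bit;
\item a code yields an almost admissible POVM;
\item the information of that POVM is controlled by the rate.
\end{itemize}
We then deduce (a), (b) and Corollary~\ref{cor:cq}.

A \emph{family} is a finite list of states $\beta_x$, $x\in\mathcal X$, on $B$,
with a partition of $\mathcal X$ into \emph{classes} such that no two states in
one class are orthogonal. A \emph{box} of length $n$ is a Cartesian product of
$n$ classes. For $\bx$ in a box,
$\beta_\bx=\beta_{x_1}\otimes\cdots\otimes\beta_{x_n}$. A
\emph{$\delta$-extension} is a family $\beta'_x$ on a larger system $BC$, with
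the same classes, such that
\begin{align*}
\Tr_C\beta'_x=\beta_x,\qquad
\tfrac12\bigl\|\beta'_x-\beta_x\otimes\proj0\bigr\|_1\le\delta .
\end{align*}
A $\delta'$-extension of a $\delta$-extension is a
$(\delta+\delta')$-extension.

\subsubsection{No product state has weight at both extremes of a test}
The point of the next lemma is that $\theta$ does not depend on $n$.

\begin{lem}\label{lem:ends}
For every family and $\delta>0$, there are a $\delta$-extension and a function
$\theta$, with $\theta(\epsilon)\to0$ as $\epsilon\to0$, for which the following
holds. Given a box of any length $n$, a test $E$ on $B^n$ and
$0<\epsilon<1/2$, there are projectors $P_0,P_1$ on $(BC)^n$ such that, for all
$\bx$ in the box,
\begin{gather}
1-\Tr\{P_0\beta'_\bx\}\le\frac{\Tr\{E\beta_\bx\}}{\epsilon},\qquad
1-\Tr\{P_1\beta'_\bx\}\le\frac{\Tr\{(I-E)\beta_\bx\}}{\epsilon},
\label{eq:markov}\\
\Tr\{P_0\beta'_\bx\}\,\Tr\{P_1\beta'_\bx\}\le\theta(\epsilon).
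\label{eq:product}
\end{gather}
\end{lem}

\begin{proof}
\emph{The extension.} Let $F$ and $F'$ be copies of $B$, and let
$\ket{\Omega_x}$ be a purification of $\beta_x$ on two copies of $B$. Put
$\mathcal D=\mathbb C^{\mathcal X}\otimes\mathcal H_B$ and
$\mathcal H_C=\mathbb C\ket0\oplus(\mathcal H_{F'}\otimes\mathcal D)$. For
$0<\kappa<1$, define the injective linear map
$\iota:\mathcal D\to\mathcal H_B\otimes\mathcal H_C$ by
\begin{align*}
\iota\,\ket x\ket\varphi=\sqrt{1-\kappa^2}\,\ket\varphi^B\ket0
+\kappa\,\ket{\Omega_x}^{BF'}\bigl(\ket x\ket\varphi\bigr)^{\mathcal D}.
\end{align*}
We also write $\iota$ for $\iota\otimes I^F$. Let
\begin{align*}
\ket{\chi_x}=\ket x\ket{\Omega_x}\in\mathcal D\otimes\mathcal H_F,\qquad
\ket{\Psi_x}=\iota\ket{\chi_x},\qquad \beta'_x=\Tr_F\proj{\Psi_x}.
\end{align*}
The two terms of $\ket{\Psi_x}$ lie in orthogonal subspaces of $C$, and each has
marginal proportional to $\beta_x$ on $B$. So $\ket{\Psi_x}$ is a unit vector
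and $\Tr_C\beta'_x=\beta_x$. Its overlap with $\ket{\Omega_x}^{BF}\ket0$ is
$\sqrt{1-\kappa^2}$, so
$\frac12\|\beta'_x-\beta_x\otimes\proj0\|_1\le\kappa$. Fix $\kappa\le\delta$ so
small that states in one class remain non-orthogonal.

\emph{Operators that do not act on $B$.} Fix a class $y$. Let
$\mathcal D_y=\operatorname{span}\{\ket x:x\in y\}\otimes\mathcal H_B$ and
$\mathcal S_y=\iota\mathcal D_y$. For $x,x'\in y$, the fidelity of $\beta_x$ and
$\beta_{x'}$ is positive. By Uhlmann's theorem there is an operator $N_{xx'}$ on
$F'$ with $\bra{\Omega_x}I^B\otimes N_{xx'}\ket{\Omega_{x'}}=1$. We choose
$N_{xx}=I$ and $N_{x'x}=N_{xx'}^\dagger$. To an operator
$O=\sum_{x,x'\in y}\ket x\bra{x'}\otimes O_{xx'}$ on
$\mathcal D_y\otimes\mathcal H_F$ we associate
\begin{align*}
\hat O=\sum_{x,x'\in y}N_{xx'}\otimes\ket x\bra{x'}\otimes O_{xx'} .
\end{align*}
This is an operator on $CF$, taken to be zero on $\ket0\otimes\mathcal H_F$. The
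map $O\mapsto\hat O$ is linear and preserves adjoints. On
$\mathcal D_y\otimes\mathcal H_F$ we have
\begin{align}
\iota^\dagger(I^B\otimes\hat O)\iota=\kappa^2O. \label{eq:lift}
\end{align}

Fix $x\in y$, and let $\Pi=I-\proj{\chi_x}$ on
$\mathcal D_y\otimes\mathcal H_F$. Since $\Pi$ is block diagonal,
$\hat\Pi=I^{F'}\otimes\Pi$ is a projector, and $O=\Pi O\Pi$ implies
$\hat O=\hat\Pi\hat O\hat\Pi$. Let $\mathsf H_x$ be the compression of
$I^B\otimes\hat\Pi$ to $\mathcal S_y\otimes\mathcal H_F$. Then
$0\le\mathsf H_x\le I$, and by (\ref{eq:lift}) its kernel is spanned by
$\ket{\Psi_x}$. For $s>0$ write
\begin{align*}
e^{-s\mathsf H_x}=I-s\mathsf H_x+s^2\mathsf R_s,\qquad
0\le\mathsf R_s\le I/2,\qquad\mathsf R_s\ket{\Psi_x}=0 .
\end{align*}
The operator $O_s=\kappa^{-2}\iota^\dagger\mathsf R_s\iota$ on
$\mathcal D_y\otimes\mathcal H_F$ is Hermitian and annihilates $\ket{\chi_x}$, so
$O_s=\Pi O_s\Pi$. By (\ref{eq:lift}), the compression of $I^B\otimes\hat O_s$ is
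$\mathsf R_s$. Also $\|\hat O_s\|\le c_1$ for a constant $c_1\ge1$ independent
of $s$ and $x$. Put
\begin{align*}
\mathsf V_{x,s}=I-s\hat\Pi+s^2\hat O_s .
\end{align*}
This is the identity on the kernel of $\hat\Pi$. On the range of $\hat\Pi$ its
eigenvalues lie within $c_1s^2$ of $1-s$. Hence, for $0<s\le1/c_1$,
$\mathsf V_{x,s}$ is a contraction that acts only on $CF$ and whose compression
to $\mathcal S_y\otimes\mathcal H_F$ is $e^{-s\mathsf H_x}$.

\emph{The projectors.} For the box $y_1\times\cdots\times y_n$, let $\bar E$ be
the compression of $E\otimes I^{C^n}$ to
$\mathcal S=\bigotimes_l\mathcal S_{y_l}$. Let $P_0$ and $P_1$ be its spectral
projectors, inside $\mathcal S$, for $[0,\epsilon]$ and $[1-\epsilon,1]$. The
state $\beta'_\bx$ is supported in $\mathcal S$, and
$\Tr\{\bar E\beta'_\bx\}=\Tr\{E\beta_\bx\}$. Markov's inequality gives
(\ref{eq:markov}).

Since $E^2\le E$, we have $\|P_0E\|\le\sqrt\epsilon$, and likewise
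$\|(I-E)P_1\|\le\sqrt\epsilon$. For $0<s\le1/c_1$, the contraction
$\mathsf V=\bigotimes_l\mathsf V_{x_l,s}$ commutes with $E$. Its compression to
$\mathcal S\otimes\mathcal H_F^{\otimes n}$ is $e^{-s\mathsf H}$, where
$\mathsf H=\sum_l\mathsf H_{x_l}$ and the $l$th term acts on the $l$th factor.
Therefore
\begin{align}
\|P_0e^{-s\mathsf H}P_1\|=\|P_0E\mathsf VP_1+P_0\mathsf V(I-E)P_1\|
\le2\sqrt\epsilon,\qquad 0<s\le1/c_1. \label{eq:short}
\end{align}

\emph{Analytic continuation.} Let $\ket\Psi=\bigotimes_l\ket{\Psi_{x_l}}$ and
$f(s)=\bra\Psi P_0e^{-s\mathsf H}P_1\ket\Psi$. This function is analytic and
bounded by one on $\operatorname{Re}s>0$. The kernel of $\mathsf H$ is spanned by
$\ket\Psi$. Its other eigenvalues are at least $\gamma$, where $\gamma>0$ is a
lower bound on the nonzero eigenvalues of the finitely many $\mathsf H_x$. So
for real $s>0$,
\begin{align}
\bigl|f(s)-\Tr\{P_0\beta'_\bx\}\Tr\{P_1\beta'_\bx\}\bigr|\le e^{-\gamma s}.
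\label{eq:long}
\end{align}

Let $\theta(\epsilon)$ be the supremum of the left side of (\ref{eq:product})
over all lengths, boxes, tests and strings. Suppose that it does not tend to
zero. Then there is a sequence of instances with $\epsilon\to0$ in which the
product is at least some $\theta_0>0$. By Montel's theorem, a subsequence of the
functions $f$ converges locally uniformly to an analytic function on the half
plane. By (\ref{eq:short}) the limit vanishes on $(0,1/c_1]$, and hence
everywhere. This contradicts (\ref{eq:long}) at any $s$ with
$e^{-\gamma s}<\theta_0$.
\end{proof}

\subsubsection{Every test can be replaced by a decodable bit}
A test may be nearly certain on some strings and random on the rest. We now
find a bit, determined by the string, that agrees with the test where the test
is nearly certain and that can be decoded on average.

\begin{lem}\label{lem:bit}
For every family and $0<\delta<1/2$, there are a $\delta$-extension and an
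$\epsilon>0$ for which the following holds. Given a box of any length $n$, a
distribution $\pi$ on it, and a test $E$ on $B^n$, there is a subset
$\mathcal M$ of the box such that
\begin{align}
\{\bx:\Tr\{E\beta_\bx\}\ge1-\epsilon\}\subseteq\mathcal M\subseteq
\{\bx:\Tr\{E\beta_\bx\}>\epsilon\}, \label{eq:sandwich}
\end{align}
and some test on $\beta'_\bX$, with $\bX\sim\pi$, decides whether
$\bX\in\mathcal M$ with error probability at most $\delta$.
\end{lem}

\begin{proof}
We interpolate sets, as in the proof of Urysohn's lemma. For subsets of the box,
write $\mathcal A\prec_\epsilon\mathcal A'$ if some test accepts with
probability at least $1-\epsilon$ on every string of $\mathcal A$, and with
probability at most $\epsilon$ on every string outside $\mathcal A'$. For
$\epsilon<1/2$ this implies $\mathcal A\subseteq\mathcal A'$. The relation is
preserved when the family is extended or $\epsilon$ is increased.

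Suppose that $\mathcal A\prec_\epsilon\mathcal A'$ with $\epsilon<1/4$. Apply
Lemma~\ref{lem:ends} to the corresponding test, with parameter $\sqrt\epsilon$,
and put
\begin{align*}
\epsilon'=\max\Bigl\{\sqrt\epsilon,\sqrt{\theta(\sqrt\epsilon)}\Bigr\},\qquad
\mathcal A''=\{\bx:\Tr\{P_1\beta'_\bx\}>\epsilon'\}.
\end{align*}
By (\ref{eq:markov}), the test $P_1$ shows that
$\mathcal A\prec_{\epsilon'}\mathcal A''$ for the extended family. On
$\mathcal A''$ we have $\Tr\{P_0\beta'_\bx\}\le\epsilon'$ by (\ref{eq:product}).
Outside $\mathcal A'$ we have $\Tr\{P_0\beta'_\bx\}\ge1-\epsilon'$ by
(\ref{eq:markov}). So the test $I-P_0$ shows that
$\mathcal A''\prec_{\epsilon'}\mathcal A'$. Note that $\epsilon'\to0$ as
$\epsilon\to0$.

Let $q=\lceil2/\delta\rceil$, and fix $q$ successive $(\delta/q)$-extensions from
Lemma~\ref{lem:ends}. The two outer sets in (\ref{eq:sandwich}) are related by
$\prec_\epsilon$. Inserting one set with each extension gives a chain between
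them,
\begin{align*}
\mathcal M_0\prec_{\epsilon_q}\mathcal M_1\prec_{\epsilon_q}\cdots
\prec_{\epsilon_q}\mathcal M_{q+1},
\end{align*}
for the final family. Here $\epsilon_q$ depends only on $\epsilon$ and the fixed
extensions, and we choose $\epsilon$ so small that $\epsilon_q\le\delta/2$. The
sets $\mathcal M_{l+1}\setminus\mathcal M_l$ are disjoint, so one of them has
probability at most $\delta/2$. For that $l$ take $\mathcal M=\mathcal M_l$. The
test for $\mathcal M_l\prec_{\epsilon_q}\mathcal M_{l+1}$ errs with probability
at most $\delta/2+\epsilon_q\le\delta$.
\end{proof}

\subsubsection{A code yields an almost admissible POVM}
Let $X=(T,Y)$. The states $\beta_x=\beta_t$, for $x=(t,y)$ of positive
probability, form a family whose classes are the values of $Y$. Fix
$0<\delta<1/2$, and take $\beta'_x$ and $\epsilon$ from Lemma~\ref{lem:bit}. Put
$\tilde B=BCY$, and let $\tilde R$ purify
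\begin{align*}
\tilde\rho^{A\tilde B}=\sum_{x=(t,y)}p(x)\,\alpha_t\otimes\beta'_x\otimes\proj y .
\end{align*}
The marginal of this state on $AB$ is $\rho$.

Take a code of rate $r$ and error at most $\eta$, and run Alice's measurement on
$\tilde\rho^{\otimes n}$. Let $D_i=JM\tilde B^{\setminus i}$, where
$\setminus i$ denotes all positions except $i$. Since $J$ is classical, $M$ is
independent of the source, and the copies are independent,
\begin{align}
nr&\ge I(J;\tilde R^n|M\tilde B^n)
=\sum_iH(\tilde R_i|\tilde B_i)-H(\tilde R^n|JM\tilde B^n)\nonumber\\
&\ge\sum_iI(D_i;\tilde R_i|\tilde B_i). \label{eq:chain}
\end{align}
The last step is strong subadditivity. Fix a position $i$ whose term is at most
$r$. From now on $\tilde R^{\setminus i}$ is traced out, so we may prepare the
other positions by drawing $\bX=X^{\setminus i}$. Given $(\bX,J,M)$, the systems
$(BC)^{\setminus i}$ are in the state $\beta'_\bX$, whatever is fed into
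position $i$.

The $i$th output of the code defines a POVM $\{\tilde\Lambda^{(i)}_z\}$ on
$A_iB_i$. Summing over the other outputs in (\ref{eq:faithful}) and taking a
partial trace gives
\begin{align}
\sum_z\bigl\|\sqrt\rho\,(\tilde\Lambda^{(i)}_z-\Lambda_z)\sqrt\rho\bigr\|_1
\le\eta. \label{eq:single}
\end{align}
Let $\mu$ be the least nonzero eigenvalue of $\rho$. If $\ket{a_k}\ket{b_k}$ is
fed into position $i$, then by (\ref{eq:single}) the output there is $z_k$ with
probability at least $1-\eta/\mu$. In this experiment Bob holds
$\tau_k\otimes\proj{b_k}$, where $\tau_k$ is the state of $JMB^{\setminus i}$.

Orient the edges of $G$ arbitrarily. For an edge $e=(k,k')$, monotonicity and
multiplicativity of the fidelity give
\begin{align*}
\|\sqrt{\tau_k}\sqrt{\tau_{k'}}\|_1\,|\langle b_k|b_{k'}\rangle|
\le2\sqrt{\eta/\mu}.
\end{align*}
The overlap on the left is nonzero. By the Fuchs--van de Graaf inequality, there
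is a test that accepts $\tau_k$ and rejects $\tau_{k'}$, each with error at most
$c_2\sqrt\eta$, where $c_2$ does not depend on the code. Since $J$ and $M$ are
classical, we may take it to consist of tests $E_e^{(j,m)}$ on
$B^{\setminus i}$.

For each value $\xi=(j,m,\mathbf y)$ of $\Xi=(J,M,Y^{\setminus i})$, apply
Lemma~\ref{lem:bit} to the box given by $\mathbf y$ and the test $E_e^{(j,m)}$.
For $\pi$ use the law of $\bX$ given $\Xi=\xi$ under the true source, or any law
if $\xi$ has probability zero. Call the resulting set $\mathcal M_e(\xi)$, and
let $L_e$ be the indicator of $\bX\in\mathcal M_e(\Xi)$. Say that $k$
\emph{wins} the edge $e=(k,k')$ if $L_e=1$, and that $k'$ wins it otherwise.
Define
\begin{align*}
W=\{k\in\mathcal K: k\text{ wins every edge that contains it}\}.
\end{align*}
This is always an independent set. It is a function of $(\bX,J,M)$, so it is the
outcome of a POVM $\{\Theta_w\}$ on $A_i$. When $\ket{a_k}$ is fed in,
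(\ref{eq:sandwich}) and Markov's inequality show that $k$ loses any given edge
with probability at most $c_2\sqrt\eta/\epsilon$. Thus
\begin{align}
\sum_{w\not\ni k}\bra{a_k}\Theta_w\ket{a_k}\le|\mathcal K|\,c_2\sqrt\eta/\epsilon
\qquad\text{for all }k. \label{eq:almost}
\end{align}

\subsubsection{The information of the POVM is controlled by the rate}
Under the true source, each $L_e$ can be decoded from $D_i$ with error at most
$\delta$. Data processing and Fano's inequality give $H(L_e|D_i)\le h(\delta)$.
Since $W$ is a function of these classical bits,
$H(W|D_i)\le|\mathcal K|^2h(\delta)$. Therefore
\begin{align}
I(W;\tilde R_i|\tilde B_i)\le I(D_i;\tilde R_i|\tilde B_i)+H(W|D_i)
\le r+|\mathcal K|^2h(\delta). \label{eq:info}
\end{align}
We drop the index $i$. Both $RB$ and $\tilde R\tilde B$ purify $\rho^A$, so
$I(W;RB)=I(W;\tilde R\tilde B)$. It follows that
\begin{align}
I(W;R|B)=I(W;\tilde R|\tilde B)+I(W;Y|B)+I(W;C|BY). \label{eq:back}
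\end{align}
In the last two terms, $W$ is generated from $T$ by the channel
$p(w|t)=\Tr\{\Theta_w\alpha_t\}$. Hence $I(W;Y|B)\le I(T;Y|B)$. The state of
$WBCY$ is within normalized trace distance $\delta$ of its $WBY$ marginal
tensored with $\proj0$, and $W$ takes at most $2^{|\mathcal K|}$ values. The
continuity bound for conditional entropy \cite{Winter16}, which does not depend
on the dimension of the conditioning system, gives
\begin{align*}
I(W;C|BY)\le\zeta(\delta):=2\delta|\mathcal K|
+(1+\delta)\,h\Bigl(\frac{\delta}{1+\delta}\Bigr).
\end{align*}

Now let $\eta\to0$ along a sequence of codes, with $\delta$ and $\epsilon$ fixed.
The POVMs $\{\Theta_w\}$ lie in a fixed compact set. By (\ref{eq:almost}) every
limit point is admissible. By (\ref{eq:info}), (\ref{eq:back}) and continuity,
\begin{align*}
H_G\le r+I(T;Y|B)+|\mathcal K|^2h(\delta)+\zeta(\delta).
\end{align*}
Letting $\delta\to0$ proves (\ref{eq:main}).

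\subsubsection{Parts (a) and (b) follow by choosing $Y$}
Let $Y_0$ be the index of the summand that supports $\beta_T$. It is a function
of $T$ that can be read from $B$. For (a) take $Y=Y_0$, so that $I(T;Y|B)=0$.

For (b) we use the standard covering of a sphere by caps. Choose a unit vector
$\ket{\varphi_t}$ in the support of each $\beta_t$. Given $T=t$, draw a uniformly
random unit vector $\ket\upsilon$ in the summand of $\beta_t$, conditioned on
$|\langle\varphi_t|\upsilon\rangle|^2>1/2$. Let
$Y=\{t':|\langle\varphi_{t'}|\upsilon\rangle|^2>1/2\}$, which contains $T$. Two
orthogonal vectors cannot both satisfy this inequality, so $Y$ meets the
hypothesis of the theorem. In dimension $d'\le d$ the conditioning event has
probability $2^{-(d'-1)}$. So $p(y|t)$ is at most $2^{d-1}$ times a distribution
that depends only on $Y_0$, which gives $I(T;Y|Y_0)\le d-1$. Finally,
\begin{align*}
I(T;Y|B)=H(Y|B)-H(Y|T)\le H(Y|Y_0)-H(Y|T)=I(T;Y|Y_0).
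\end{align*}

\subsubsection{Classical-quantum sources need no common randomness}
In Corollary~\ref{cor:cq}, part (a) applies with $t=(u,v)$ and
$\beta_t=\proj v\otimes\sigma_{uv}$. It remains to remove $M$. Abbreviate $z^n$
to $z$. The $\Lambda_z$ are projectors that commute with $\omega$, and the
probability of a wrong output is
$P_e=1-\sum_z\Tr\{\omega\Lambda_z\tilde\Lambda_z\}$. We have
\begin{align}
P_e\le\sum_z\bigl\|\sqrt\omega(\tilde\Lambda_z-\Lambda_z)\sqrt\omega\bigr\|_1
\le2\sqrt{P_e}+P_e. \label{eq:Pe}
\end{align}
For the first inequality, take the trace of each operator in the sum against
$\Lambda_z$. For the second, write
\begin{align*}
\tilde\Lambda_z-\Lambda_z=(I-\Lambda_z)\tilde\Lambda_z
+\Lambda_z\tilde\Lambda_z(I-\Lambda_z)-\Lambda_z(I-\tilde\Lambda_z)\Lambda_z .
\end{align*}
Since $\sum_z\|\sqrt\omega(I-\Lambda_z)\tilde\Lambda_z^{1/2}\|_2^2=P_e$, the
Cauchy--Schwarz inequality bounds the contribution of each of the first two
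terms by $\sqrt{P_e}$. The third contributes $P_e$. Now $P_e$ is an average over
$m$. Fixing the best $m$ and using (\ref{eq:Pe}) gives codes with $S=0$ and
vanishing error. This proves the corollary.

\section{Proof of Theorem \ref{thm:gap}}
Alice will send one linear combination of two source symbols. Given that
combination, Bob's quantum state at either position resolves his uncertainty at
the other. We show that
\begin{itemize}
\item a constant number of linear maps condense every large set;
\item there is a suitable graph with small independent sets and short
orthogonal vectors;
\item the resulting source has a large value of $H_G$;
\item one message of $N$ bits serves two positions.
\end{itemize}

\subsubsection{A constant number of linear maps condense every large set}
Li and Zhong \cite{LZ} built linear condensers from dimension expanders and the
polynomial Freiman--Ruzsa theorem, reaching an entropy rate above $1/2$. We need
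a rate close to one. We follow their approach with random matrices, using two
results about subsets of $\F_2^m$. In both, $K\ge2$ and the implied constants
are absolute.

The Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV} concerns a set of
at least $|\mathcal X||\mathcal Y|/K$ pairs in $\mathcal X\times\mathcal Y$ whose
sums take at most $K\sqrt{|\mathcal X||\mathcal Y|}$ values. It gives subsets
$\mathcal X',\mathcal Y'$ of relative size at least $K^{-O(1)}$ with
$|\mathcal X'+\mathcal Y'|\le K^{O(1)}\sqrt{|\mathcal X||\mathcal Y|}$. The
polynomial Freiman--Ruzsa theorem \cite{GGMT} states that a set with
$|\mathcal X+\mathcal X|\le K|\mathcal X|$ is covered by at most $2K^{12}$ cosets
of a subspace of size at most $|\mathcal X|$.

\begin{lem}\label{lem:condense}
For $0<\epsilon<1/2$ there are integers $q$ and $k$ with the following property.
For all large $m$ and $N=2^qm$, there are linear maps
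$L_1,\dots,L_k:\F_2^N\to\F_2^m$ such that every $\mathcal A\subseteq\F_2^N$ with
$|\mathcal A|\ge2^{\epsilon N}$ has $|L_j\mathcal A|\ge2^{(1-\epsilon)m}$ for
some $j$.
\end{lem}

\begin{proof}
Let $\mathcal N\subseteq\F_2^m$ be a subspace of dimension
$a\in[\epsilon m/2,(1-\epsilon/2)m]$. A uniformly random $m\times m$ matrix
induces a uniformly random linear map $\mathcal N\to\F_2^m/\mathcal N$. Counting
factorizations shows that this map has rank at most $\epsilon m/4$ with
probability at most
$2^{\epsilon m^2/4-a(m-a)}\le2^{-\epsilon m^2/8}$. There are at most $2^{m^2}$
subspaces. So we can fix $k_0=\lceil9/\epsilon\rceil$ matrices
$\Phi_1,\dots,\Phi_{k_0}$ such that every such $\mathcal N$ satisfies
\begin{align}
\dim\mathcal N-\dim(\mathcal N\cap\Phi_j^{-1}\mathcal N)>\epsilon m/4
\qquad\text{for some }j. \label{eq:expand}
\end{align}
Here $\Phi_j^{-1}$ denotes the preimage. Put $\Phi_0=I$, and consider the
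$k_0+3$ maps that send $(x,y)\in\F_2^{2m}$ to $x$, to $y$, and to $x+\Phi_jy$
for $0\le j\le k_0$.

We claim that there is $\gamma=\gamma(\epsilon)>0$ such that, for large $m$ and
all $\tau\in[\epsilon,1-\epsilon]$, every set $\mathcal A\subseteq\F_2^{2m}$ of
size at least $2^{2\tau m}$ has an image of size at least $2^{(\tau+\gamma)m}$
under one of these maps. Write $\ell=2^{\tau m}$ and $K=2^{\gamma m}\ge2$, and
suppose that all images have size less than $K\ell$.

Delete the pairs whose first coordinate occurs in fewer than $\ell/(2K)$ pairs.
At least $\ell^2/2$ pairs remain, and their projections $\mathcal X,\mathcal Y$
have sizes between $\ell/(2K)$ and $K\ell$. The Balog--Szemer\'edi--Gowers
theorem, with parameter $2K^2$, gives $\mathcal X',\mathcal Y'$ of size at least
$K^{-O(1)}\ell$ with $|\mathcal X'+\mathcal Y'|\le K^{O(1)}\ell$. By Ruzsa's
triangle inequality,
\begin{align*}
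|\mathcal X'+\mathcal X'|\le|\mathcal X'+\mathcal Y'|^2/|\mathcal Y'|
\le K^{O(1)}|\mathcal X'| .
\end{align*}
The polynomial Freiman--Ruzsa theorem now gives a subspace $\mathcal N$ with
$|\mathcal N|\le K\ell$ and a coset $x_0+\mathcal N$ that contains at least
$K^{-O(1)}\ell$ points of $\mathcal X'$.

Because of the deletion, at least $K^{-O(1)}\ell^2$ pairs have their first
coordinate in this coset. Each coordinate takes at most $K\ell$ values. Hence
there is a set $\mathcal Y''$ of at least $K^{-O(1)}\ell$ values of $y$, each
occurring in at least $K^{-O(1)}\ell$ of these pairs. For every $j$, each
$y\in\mathcal Y''$ puts at least $K^{-O(1)}\ell$ points of the image under
$x+\Phi_jy$ into the coset $x_0+\Phi_jy+\mathcal N$. So $\Phi_j\mathcal Y''$
meets at most $K^{O(1)}$ cosets of $\mathcal N$. Using this for both $0$ and $j$,
we see that $\mathcal Y''$ meets at most $K^{O(1)}$ cosets of
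$\mathcal N\cap\Phi_j^{-1}\mathcal N$. Thus, for an absolute constant $c_3$ and
every $j$,
\begin{align*}
K^{-c_3}\ell\le|\mathcal N\cap\Phi_j^{-1}\mathcal N|\le|\mathcal N|\le K\ell .
\end{align*}
With $\gamma=\epsilon/(4c_3+4)$, the dimension of $\mathcal N$ lies in the range
covered by (\ref{eq:expand}), and these inequalities contradict
(\ref{eq:expand}). This proves the claim.

Apply the claim $q=\lceil1/\gamma\rceil$ times, starting from length $N$ and
$\tau=\epsilon$. Each step halves the length and replaces $\tau$ by
$\min\{\tau+\gamma,1-\epsilon\}$. The $k=(k_0+3)^q$ compositions are the
required maps.
\end{proof}

\subsubsection{There is a graph with small independent sets and short
orthogonal vectors}
The Frankl--R\"odl theorem \cite{FR} gives a constant $c_0>0$ such that, when $m$
is divisible by four, every subset of $\F_2^m$ with more than $2^{(1-c_0)m}$
elements contains two words at Hamming distance $m/2$. Fix
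$\epsilon<\min\{c_0,1/4\}$, let $m$ be a large multiple of four, and take $N$ and
$L_1,\dots,L_k$ from Lemma~\ref{lem:condense}. Identify $\F_2^N$ with the field
$\F_{2^N}$, and fix $\lambda\in\F_{2^N}\setminus\{0,1\}$. Define
\begin{align*}
\ket{\varphi_u}=\bigotimes_{j=1}^k\Bigl(\frac1{\sqrt m}\sum_{l=1}^m
(-1)^{(L_ju)_l}\ket l\Bigr),\qquad a=\lceil2^{\epsilon N}\rceil,\qquad b=16Na .
\end{align*}

\begin{lem}\label{lem:graph}
There is a set $\mathcal E\subseteq\F_{2^N}\setminus\{0\}$ such that
\begin{enumerate}
\item[(i)] $\langle\varphi_u|\varphi_{u'}\rangle=0$ whenever
$u+u'\in\mathcal E$;
\item[(ii)] $e\in\mathcal E$ implies $\lambda e\notin\mathcal E$;
\item[(iii)] every set of at least $b^3$ elements contains two whose sum is in
$\mathcal E$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal O$ be the set of $e$ for which some $L_je$ has weight $m/2$. The
vectors $\ket{\varphi_u}$ and $\ket{\varphi_{u'}}$ are orthogonal when
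$u+u'\in\mathcal O$. By Lemma~\ref{lem:condense} and the Frankl--R\"odl theorem,
every set of $a$ elements contains two whose sum is in $\mathcal O$.

Assign independent fair bits $s(e)$ to the nonzero field elements, and let
\begin{align*}
\mathcal E=\{e\in\mathcal O:s(e)=1,\ s(\lambda e)=0\}.
\end{align*}
Then (i) and (ii) hold. For $e\in\mathcal O$, the event $e\in\mathcal E$ has
probability $1/4$. It shares a bit only with the events for $\lambda e$ and
$\lambda^{-1}e$.

Call a set \emph{Sidon} if its two-element subsets have distinct sums. By
Tur\'an's theorem, a Sidon set of size $b$ has at least
$\frac b2(\frac ba-1)\ge15Nb/2$ distinct sums in $\mathcal O$. We can greedily
select at least a third of them so that their events use disjoint bits. The
probability that none of these sums is in $\mathcal E$ is then at most
$(3/4)^{5Nb/2}<2^{-Nb}$. There are at most $2^{Nb}$ sets of size $b$. So, for
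some choice of the bits, every Sidon set of size $b$ has a sum in $\mathcal E$.

Finally, if $\mathcal A'$ is a maximal Sidon subset of $\mathcal A$, then
$\mathcal A\subseteq\mathcal A'+\mathcal A'+\mathcal A'$. So every set of at
least $b^3$ elements contains a Sidon set of size $b$, which gives (iii).
\end{proof}

For large $N$ we have $b^3\le2^N$, so $\mathcal E$ is not empty.

\subsubsection{The source has a large value of $H_G$}
Let $U$ be uniform on $\F_{2^N}$, and let $Q$ have dimension
$d=m^{2k}\le N^{2k}$. One of two cases is chosen independently of $U$.
\begin{itemize}
\item With probability $1-1/N$, $V$ is a special symbol $*$ and $Q$ is in the
state $\ket{\psi_U}=\ket{\varphi_{\lambda U}}\ket{\varphi_{\lambda^{-1}U}}$.
\item With probability $1/N$, $V$ is the unordered pair $\{U,U+e\}$, with $e$
uniform on $\mathcal E$, and $Q$ is in a fixed pure state.
\end{itemize}
Fix an ordering of the field. Let $g(u,v)=1$ if $v$ is a pair and $u$ is its
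first element, and let $g(u,v)=0$ otherwise.

In the graph (\ref{eq:cqgraph}), $u$ and $u'$ are adjacent exactly when
$u+u'\in\mathcal E$. By Lemma~\ref{lem:graph}(iii), every $W$ allowed in
(\ref{eq:cqHG}) has $H(U|WB)\le3\log b$. Also
$H(U|B)\ge(1-1/N)(N-\log d)$. Therefore
\begin{align}
H_G\ge N-1-\log d-3\log b=(1-3\epsilon)N-O_\epsilon(\log N).
\label{eq:large}
\end{align}
This is at least $(1-4\epsilon)N$ for large $N$. Renaming $\epsilon$ gives the
lower bound in the theorem.

\subsubsection{One message of $N$ bits serves two positions}
Alice sends
\begin{align*}
J=U_1+\lambda U_2 .
\end{align*}
Fix the message and $(v_1,v_2)$. If $v_1=v_2=*$, both function values are zero.
Otherwise, consider two different source pairs $(u_1,u_2)$ and $(u_1',u_2')$
consistent with these data. Their differences $e_l=u_l+u'_l$ satisfy
$e_1=\lambda e_2$, so both are nonzero. There are three cases.
\begin{itemize}
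\item If $v_1$ and $v_2$ are both pairs, then $e_2$ and $\lambda e_2$ are both in
$\mathcal E$. Lemma~\ref{lem:graph}(ii) excludes this.
\item If $v_1$ is a pair and $v_2=*$, then $\lambda e_2=e_1\in\mathcal E$. By
Lemma~\ref{lem:graph}(i), the first factors of $\ket{\psi_{u_2}}$ and
$\ket{\psi_{u_2'}}$ are orthogonal.
\item If $v_2$ is a pair and $v_1=*$, then $\lambda^{-1}e_1=e_2\in\mathcal E$, and
the second factors of $\ket{\psi_{u_1}}$ and $\ket{\psi_{u_1'}}$ are orthogonal.
\end{itemize}
So all consistent source pairs give mutually orthogonal states on $Q_1Q_2$. Bob
identifies the pair and computes both function values without error. By
(\ref{eq:Pe}) the simulation is exact. Repeating the code, and sending the last
symbol uncoded when $n$ is odd, gives $r^*\le N/2$. This proves the theorem.

\section{Discussion of the Results}
Together, the two theorems show that $r^*$ is discontinuous in the quantum side
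information, even when $p(u,v)$, $g$ and the graph are fixed. In the source of
Theorem~\ref{thm:gap}, replace each $\sigma_{uv}$ by
$(1-\nu)\sigma_{uv}+\nu I/d$. The bound (\ref{eq:large}) still holds, and
Corollary~\ref{cor:cq} now applies. Thus $r^*\ge(1-\epsilon)N$ for every
$0<\nu\le1$, while $r^*\le N/2$ at $\nu=0$.

Noise does not restore the formula for entangled states. Append to that noisy
source $O(\log N)$ slightly depolarized EPR pairs, on which the measurement acts
trivially. They have full rank, so the measurement remains sharp and
(\ref{eq:large}) remains valid. But Alice and Bob can distill the pairs by
one-way hashing \cite{BDSW} and teleport $\ket{\varphi_U}$. By
Lemma~\ref{lem:graph}(i), this gives $r^*=O(\log N)$.

The converse also bears on the Wyner--Ziv problem raised in \cite{HM}. It uses
(\ref{eq:faithful}) only through (\ref{eq:single}). If (\ref{eq:single}) holds
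merely on average over $i$, we can choose a position with error at most
$\sqrt\eta$ whose term in (\ref{eq:chain}) is at most $r/(1-\sqrt\eta)$, and the
rest of the proof is unchanged. Apply (\ref{eq:Pe}) to single positions. For the
sources of Corollary~\ref{cor:cq}, it follows that the rate-distortion function
for Hamming distortion on $g(U,V)$ tends to (\ref{eq:cqHG}) as the distortion
tends to zero. No formula at positive distortion is needed.

Several questions remain. We have not determined the trade-off with common
randomness when Alice's system is not classical, and our converse does not cover
measurements that are not sharp. For classical-quantum sources, we do not know
whether $H_G-r^*$ can grow linearly in $d$, or whether $H_G/r^*$ can exceed two.

\end{document}
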